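# Globally Optimal Power Control in Large Fading Networks: Quasi-Polynomial Complexity and the Limiting Sum Rate

Claude

*Autonomous unpublished manuscript*

**Abstract**—Globally optimal power control is NP-hard, but it is needed as a benchmark for faster heuristics. A standard test problem is the $K$-user interference channel with independent Rayleigh fading, on which the measured run times of mixed monotonic programming and its competitors grow exponentially. This paper determines, for large $K$, both the cost of solving this problem and its optimal value. We give an algorithm that is correct on every instance and that, with high probability under Rayleigh fading, reaches any fixed relative tolerance in time $K^{O(\ln K)}$ and any fixed absolute tolerance in time $K^{O(\ln^3K)}$. The order of the first exponent is optimal under the planted clique hypothesis. We further prove that the optimal sum rate is $(c+o(1))\ln K$ nats, where $c$ is the value of an explicit deterministic optimization problem and $1.09<c<1.13$. On-off power control, whose optimum is $(1+o(1))\ln K$, thus loses a constant fraction of the throughput. A greedy scheme with two nonzero power levels already attains $1.07\ln K$.

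## I. Introduction

When interference is treated as noise, maximizing the sum rate of a wireless network over the transmit powers is nonconvex and NP-hard [2]. Practical systems therefore use heuristics, and global solvers are run offline to measure what these heuristics lose. Most such solvers build on monotonic optimization [3]–[5]. Matthiesen, Hellings, Jorswieck, and Utschick [1] accelerated them by orders of magnitude with mixed monotonic programming (MMP), which treats the increasing and the decreasing occurrences of a variable separately.

The main experiment in [1] uses $K$ links with independent and identically distributed (i.i.d.) Rayleigh fading. All tested solvers show exponential growth in $K$, and the authors infer from NP-hardness that a better asymptotic behavior is unlikely. They also point out that worst-case analysis says little about the average run time [1, Secs. IV-A and V-A]. This raises the question of how hard the test problem really is.

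A second question concerns the value that the solvers compute. On-off power control is optimal for two links and has been reported to be nearly optimal for more [6]. Under Rayleigh fading, Ebrahimi, Maddah-Ali, and Khandani [7] proved that the best on-off allocation achieves $(1+o(1))\ln K$ nats, but their converse does not cover continuous powers. Continuous power control can gain a factor of order $\sqrt K$ in specially constructed networks [8]. Its limiting sum rate in the random network does not appear to have been determined.

In this paper, we answer both questions. The starting point is that the MMP representation of the sum rate is convex in its nonincreasing argument. In Section II, we deduce that a large class of networks has nearly optimal solutions with few active users. Under Rayleigh fading, $O(\ln K)$ users suffice for a fixed relative tolerance. Section III turns this into a global algorithm with quasi-polynomial run time. In Section IV, the same sparsity leads to the exact limit of the optimal sum rate, which exceeds the on-off limit by more than 9%. Section V gives a matching conditional lower bound on the run time.

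Several tools come from other areas. Enumerating sparse solutions obtained by sampling was used for bimatrix games in [9], and was complemented by a reduction from planted cliques in [10]. We use the rounding scheme of [11]. Our achievability proof adapts the second moment method for cliques [12], with a truncation similar in purpose to the one used for dense subgraphs in [13].

*Notation:* Rates are in nats. Vectors are bold, and $(x)_+=\max\{x,0\}$. We write $\ell=\ln K$ and $\Phi(b)=b-1-\ln b\ge0$. The exponential distribution with mean one is $\mathrm{Exp}(1)$. An event holds with high probability (w.h.p.) if its probability tends to one as $K\to\infty$.

## II. Sparse Power Allocations

Consider $K$ links with direct gains $\alpha_k\ge0$, cross gains $\beta_{kj}\ge0$ from transmitter $j$ to receiver $k\ne j$, and noise power $\sigma^2>0$. The interference, the signal-to-interference-plus-noise ratio (SINR), and the rate of user $k$ are
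$$I_k(\boldsymbol p)=\sum_{j\neq k}\beta_{kj}p_j,\qquad \gamma_k(\boldsymbol p)=\frac{\alpha_kp_k}{\sigma^2+I_k(\boldsymbol p)},\qquad r_k=\ln(1+\gamma_k).$$
For weights $w_k\in[0,1]$ and power prices $\lambda_k\ge0$, we study
$$\max_{\boldsymbol p\in[0,1]^K}\ f(\boldsymbol p)=\sum_{k=1}^K\big(w_kr_k(\boldsymbol p)-\lambda_kp_k\big).\tag{P}$$
A feasible point is *$\eta$-optimal* if its value is within $\eta$ of the maximum. Sum rate maximization is the case $w_k=1$, $\lambda_k=0$, and its optimal value is denoted by $R_K^\star$.

The MMP representation of $f$ from [1] is
$$F(\boldsymbol x,\boldsymbol y)=\sum_{k=1}^K\left(w_k\ln\Big(1+\frac{\alpha_kx_k}{\sigma^2+I_k(\boldsymbol y)}\Big)-\lambda_ky_k\right).\tag{1}$$
It is nondecreasing in $\boldsymbol x$, nonincreasing in $\boldsymbol y$, and satisfies $F(\boldsymbol p,\boldsymbol p)=f(\boldsymbol p)$. It is also convex in $\boldsymbol y$, and nearly linear in $x_k$ while the SINR of user $k$ is small. Switching such a user on and off at random, with unchanged average power, therefore costs this user little and does not hurt the others on average.

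The obstacle is the peak power constraint. We overcome it with the following property, which tolerates individual gains that are very small or very large.

**Definition 1.** Let $1\le L\le K/2$ and $\kappa\ge1$. A network is *$(L,\kappa)$-balanced* if all disjoint sets $\mathcal A,\mathcal B$ of $L$ users satisfy
$$\frac1\kappa\le\frac1{L^2}\sum_{k\in\mathcal A}\sum_{j\in\mathcal B}\beta_{kj}\le\kappa .$$
For such a network, let $D=5L+2\kappa\max_k\alpha_k+\sigma^2$.

**Lemma 1.** *An $(L,\kappa)$-balanced network has the following properties.*

*(a) If $\boldsymbol z\in[0,1]^K$ and $W=\sum_jz_j\ge4L$, then fewer than $L$ users have $I_k(\boldsymbol z)<W/(2\kappa)$.*

*(b) For every set $\mathcal H$, fewer than $L$ users $k\notin\mathcal H$ have $\sum_{j\in\mathcal H}\beta_{kj}>\kappa(|\mathcal H|+L)$.*

*(c) Every $\boldsymbol p\in[0,1]^K$ satisfies $\sum_k\min\{\gamma_k(\boldsymbol p),1\}\le D$.*

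*Proof:* For (a), suppose that $\mathcal A$ consists of $L$ such users. Fewer than $L$ users $j\notin\mathcal A$ have $\sum_{k\in\mathcal A}\beta_{kj}<L/\kappa$. Hence
$$\sum_{k\in\mathcal A}I_k(\boldsymbol z)\ge(W-2L)\frac L\kappa\ge\frac{LW}{2\kappa},$$
which is a contradiction.

For (b), let $\mathcal A$ be any $L$ users outside $\mathcal H$. Cover $\mathcal H$ by $\lceil|\mathcal H|/L\rceil$ sets of size $L$ that avoid $\mathcal A$. This gives $\sum_{k\in\mathcal A}\sum_{j\in\mathcal H}\beta_{kj}\le\kappa L(|\mathcal H|+L)$, so not all users in $\mathcal A$ can exceed the threshold.

Part (c) is trivial if fewer than $4L$ users are active. Otherwise, let $t>0$ be the $4L$th largest power, and apply (a) to $z_j=\min\{p_j/t,1\}$. Exclude the $4L$ strongest transmitters and the exceptional users from (a). Every other user has $p_k=tz_k$ and $I_k(\boldsymbol p)\ge tW/(2\kappa)$, so $\gamma_k\le2\kappa\alpha_kz_k/W$. These SINRs sum to at most $2\kappa\max_k\alpha_k$, and the excluded users contribute at most $5L$. ∎

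**Theorem 1.** *Let the network be $(L,\kappa)$-balanced, and let $0<\delta\le1$. Then (P) has a $2\delta D$-optimal solution with at most $\lceil5\kappa^2D/\delta^2\rceil$ active users.*

*Proof:* Let $\boldsymbol p$ be optimal and write $\gamma_k=\gamma_k(\boldsymbol p)$. Call a user *heavy* if $\gamma_k\ge\delta$ and *light* otherwise, and let $\mathcal H$ be the set of heavy users. By Lemma 1(c),
$$\delta|\mathcal H|+\sum_{k\notin\mathcal H}\gamma_k\le D.\tag{2}$$

We first limit the total power $W$ of the light users to $W_0=4\kappa^2D/\delta^2$. If $W\le W_0$, let $\boldsymbol p'=\boldsymbol p$. Otherwise, obtain $\boldsymbol p'$ by multiplying all light powers by $\rho=W_0/W$. This lowers neither the rates of the heavy users nor the price term of $f$.

In the second case, consider a light user $k$. Under $\boldsymbol p$, let $J_k$ be its interference from light users, and let $N_k$ be its noise plus its interference from heavy users. By Lemma 1(a), Lemma 1(b), and (2), all but at most $2L$ light users satisfy
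$$\rho J_k\ge\frac{W_0}{2\kappa}=\frac{2\kappa D}{\delta^2},\qquad N_k\le\sigma^2+\kappa\Big(\frac D\delta+L\Big)\le\frac{2\kappa D}{\delta}.$$
The new SINR of a light user is
$$\gamma_k(\boldsymbol p')=\gamma_k\,\frac{\rho(N_k+J_k)}{N_k+\rho J_k}.$$
It is always at most $\gamma_k$, and it is at least $(1-\delta)\gamma_k$ if $N_k\le\delta\rho J_k$. Each exceptional user loses a rate of at most $\delta$. In either case, therefore,
$$f(\boldsymbol p')\ge f(\boldsymbol p)-\delta D-2L\delta\ge f(\boldsymbol p)-\tfrac75\delta D.\tag{3}$$

We now switch most light users off. Write $\gamma_k'=\gamma_k(\boldsymbol p')$. Set $\pi_k=1$ for heavy users and $\pi_k=\max\{\gamma'_k/\delta,\,p'_k\}\le1$ for light users. By (2),
$$\sum_k\pi_k\le D/\delta+W_0\le5\kappa^2D/\delta^2.$$
There are random variables $X_k\in\{0,1\}$ with [11]
$$\mathbb E X_k=\pi_k,\qquad\mathbb E[X_jX_k]\le\pi_j\pi_k\ \ (j\ne k),\qquad\sum_kX_k\le\Big\lceil\sum_k\pi_k\Big\rceil.\tag{4}$$
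To construct them, repeatedly take two fractional entries of $\boldsymbol\pi$ and transfer a zero-mean random amount between them, so that both stay in $[0,1]$ and one becomes integral. If a single fractional entry remains, round it without bias. In this process, each entry is a martingale and each product of two distinct entries is a supermartingale, which gives (4).

Let $\tilde p_k=X_kp'_k/\pi_k$, with $\tilde p_k=0$ if $\pi_k=0$. This vector is feasible, has the required sparsity, and has mean $\boldsymbol p'$. If $\pi_k>0$, then (4) gives $\mathbb E[I_k(\tilde{\boldsymbol p})\mid X_k=1]\le I_k(\boldsymbol p')$. Since the rate is convex and nonincreasing in the interference, Jensen's inequality yields
$$\mathbb E\,r_k(\tilde{\boldsymbol p})\ge\pi_k\ln(1+\gamma'_k/\pi_k).$$
For a heavy user, the right-hand side is $r_k(\boldsymbol p')$. For a light user, we have $\gamma'_k/\pi_k\le\delta$, so it is at least $(1-\delta/2)\gamma'_k\ge r_k(\boldsymbol p')-\delta\gamma'_k/2$. Thus $\mathbb Ef(\tilde{\boldsymbol p})\ge f(\boldsymbol p')-\delta D/2$. Together with (3), this shows that some realization is $2\delta D$-optimal. ∎

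## III. Global Optimal Solution of (P)

By Theorem 1, it suffices to apply a global solver to all small subnetworks. Algorithm 1 verifies the hypothesis of the theorem on the given channel, so its guarantee does not depend on a statistical assumption.

> **Algorithm 1: Sparse MMP Search**
>
> **Step 0 (Verification)** By enumeration, find the smallest $L\le K/2$ for which the network is $(L,2)$-balanced. If there is none, set $m=K$ and go to Step 2.
>
> **Step 1 (Sparsity)** Set $\delta=\min\{1,\eta/(4D)\}$ and $m=\min\{K,\lceil20D/\delta^2\rceil\}$.
>
> **Step 2 (Search)** For every set of $m$ users, switch off all users outside the set and all users with $\lambda_k>\alpha_k/\sigma^2$. Solve the remaining problem with tolerance $\eta/2$ by the branch-and-bound method [1, Alg. 1], using (1) and no reduction.
>
> **Step 3 (Termination)** Return the best point found.

The method in Step 2 bisects boxes along a longest side and evaluates $f$ at a point of each new box. It discards a box $[\boldsymbol y,\boldsymbol x]$ if $F(\boldsymbol x,\boldsymbol y)$ exceeds the best known value by at most $\eta/2$.

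From now on, *Rayleigh fading* means that all $\alpha_k$ and $\beta_{kj}$ are i.i.d. $\mathrm{Exp}(1)$ and that $\sigma^2$ is fixed, as in [1, Sec. IV-A]. For the mean $\bar\xi$ of $n$ i.i.d. $\mathrm{Exp}(1)$ variables, the Chernoff bound reads
$$\Pr(\bar\xi\le b)\le e^{-n\Phi(b)}\quad(b\le1),\qquad\Pr(\bar\xi\ge b)\le e^{-n\Phi(b)}\quad(b\ge1).\tag{5}$$

**Lemma 2.** *Under Rayleigh fading, w.h.p. all gains are at most $3\ell$, the network is $(\lceil12\ell\rceil,2)$-balanced, and $D\le73\ell$.*

*Proof:* Some gain exceeds $3\ell$ with probability at most $1/K$. Since $\Phi(2)>\Phi(1/2)>0.19$, the network fails to be $(L,2)$-balanced with probability at most $2K^{2L}e^{-0.19L^2}$. This tends to zero for $L=\lceil12\ell\rceil$. The bound on $D$ follows for large $K$. ∎

**Theorem 2.** *Algorithm 1 returns an $\eta$-optimal solution for every instance of (P). Under Rayleigh fading, it needs w.h.p. at most*
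$$K^{O(\eta^{-2}\ln^3K)}$$
*operations, simultaneously for all weights, all prices, and all $\eta\in[1/K,\ln K]$. In particular, the tolerance $\eta=\varepsilon\ln K$ with fixed $\varepsilon\in(0,1]$ is reached in $K^{O(\varepsilon^{-2}\ln K)}$ operations.*

*Proof:* Since $w_kr_k\le\alpha_kp_k/\sigma^2$, switching off a user with $\lambda_k>\alpha_k/\sigma^2$ does not decrease $f$. The restriction to $m$ users loses at most $\eta/2$ by Theorem 1, and the inner solver loses at most $\eta/2$. This proves correctness.

Let $\Gamma$ be the largest gain and $G=3m^2\Gamma/\sigma^2$. In each subproblem, the absolute partial derivatives of (1) sum to at most $G$. If all sides of a box $[\boldsymbol y,\boldsymbol x]$ are at most $\eta/(2G)$, then $F(\boldsymbol x,\boldsymbol y)\le f(\boldsymbol p)+\eta/2$ for each of its points, and the box is discarded. A subproblem thus takes at most $(2+4G/\eta)^m$ iterations. There are at most $K^m$ subproblems, and Step 0 takes $K^{O(L)}$ operations. On the event of Lemma 2, we have $L=O(\ell)$, $m=O(\ell^3/\eta^2)$, and $G/\eta\le K^{O(1)}$. ∎

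We show next that $R_K^\star$ is of order $\ln K$. For the sum rate, $\eta=\varepsilon\ln K$ therefore corresponds to a fixed relative tolerance.

*Remark 1 (Energy Efficiency):* Let $E^\star$ be the maximum of $\sum_kr_k/(\sum_k\phi_kp_k+P_c)$, with $\phi_k\ge0$ and $P_c>0$. For $w_k=1$ and $\lambda_k=E^\star\phi_k$, the optimal value of (P) is $E^\star P_c$. The sparse point from Theorem 1 then has an energy efficiency of at least $E^\star-2\delta D/P_c$. Hence the search over small subnetworks also applies to the global energy efficiency problem of [1, Sec. IV-B]. ◊

## IV. The Optimal Sum Rate under Rayleigh Fading

We describe a subnetwork of logarithmic size by dividing its users into classes. Class $i$ has about $\mu_i\ell$ users, each with power $q_i$ and direct gain $a_i\ell$. The average gain from class $j$ to class $i$ is $b_{ij}$.

**Definition 2.** A *profile* consists of an integer $T\ge1$ and positive numbers $\mu_i,q_i,a_i,b_{ij}$ for $i,j\in\{1,\dots,T\}$. Its *class SINRs* and its *value* are
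$$\bar\gamma_i=\frac{a_iq_i}{\sum_j\mu_jb_{ij}q_j},\qquad V=\sum_i\mu_i\ln(1+\bar\gamma_i).\tag{6}$$
It is *$s$-feasible* if
$$\sum_{i\in\mathcal J}\mu_ia_i+\sum_{i,j\in\mathcal J}\mu_i\mu_j\Phi(b_{ij})\le s\sum_{i\in\mathcal J}\mu_i\qquad\text{for all }\mathcal J\subseteq\{1,\dots,T\}.\tag{7}$$
Let $c$ be the supremum of $V$ over all $1$-feasible profiles.

On the scale $\ell^2$, the left-hand side of (7) measures how unlikely the prescribed gains are. For $s=1$, the right-hand side measures the number of ways to choose the users. Multiplying all $\mu_i$ and $a_i$ by $s$ maps the $1$-feasible profiles onto the $s$-feasible ones and multiplies $V$ by $s$. The supremum over $s$-feasible profiles is thus $sc$.

**Theorem 3.** *Under Rayleigh fading with any fixed $\sigma^2>0$,*
$$\frac{R_K^\star}{\ln K}\to c\quad\text{in probability},\qquad\text{and}\qquad1.09<c<1.13.$$

The proof occupies the next three subsections. We repeatedly use the following consequence of Jensen's inequality. If $n$ users each have $\alpha_kp_k\ge A$, and their average interference is at most $J$, then their rates sum to at least
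$$n\ln\Big(1+\frac A{\sigma^2+J}\Big).\tag{8}$$

### A. Achievability

Fix $\varepsilon\in(0,1)$ and a $(1-\varepsilon)$-feasible profile, normalized so that $\max_iq_i=1$. It suffices to show that $R_K^\star\ge(V-\varepsilon)\ell$ w.h.p.

Create $\lfloor\mu_i\ell\rfloor$ *positions* of class $i$, and let $m=O(\ell)$ be their total number. For positions $k,j$, we write $a_k,q_k,b_{kj}$ for the parameters of their classes. Assign disjoint pools of $N=\lfloor K/m\rfloor$ users to the positions. A *selection* picks one user from each pool.

Let $Q$ be the law of the gains within a selection under which
$$\alpha_k=a_k\ell+\xi_{kk},\qquad\beta_{kj}=b_{kj}\xi_{kj},$$
with i.i.d. $\mathrm{Exp}(1)$ variables $\xi_{kj}$. For a set $\mathcal S$ of positions, let $\Lambda_{\mathcal S}$ be the likelihood ratio of $Q$ with respect to Rayleigh fading for the gains within $\mathcal S$. Under $Q$,
$$\ln\Lambda_{\mathcal S}=\sum_{k\in\mathcal S}a_k\ell+\sum_{\substack{k,j\in\mathcal S\\k\ne j}}\Phi(b_{kj})+\sum_{\substack{k,j\in\mathcal S\\k\ne j}}(b_{kj}-1)(\xi_{kj}-1).\tag{9}$$

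The function
$$\boldsymbol\nu\mapsto\sum_i\nu_ia_i+\sum_{i,j}\nu_i\nu_j\Phi(b_{ij})-(1-\varepsilon)\sum_i\nu_i$$
is convex in each coordinate separately. By (7), it is nonpositive at the vertices of $[\boldsymbol0,\boldsymbol\mu]$, and hence on the whole box. Taking $\nu_i\ell$ to be the number of positions of class $i$ in $\mathcal S$, we see that the first two sums in (9) total at most $(1-\varepsilon)\ell|\mathcal S|$.

Each term of the third sum has a moment generating function bounded by $e^{Ct^2}$ for small $t>0$, where $C$ depends only on the profile. This sum exceeds $\varepsilon\ell|\mathcal S|/2$ with probability at most $\exp(Ct^2|\mathcal S|^2-t\varepsilon\ell|\mathcal S|/2)$. Since $|\mathcal S|\le\ell\sum_i\mu_i$, a small constant $t$ makes this at most $K^{-\zeta|\mathcal S|}$ for some constant $\zeta>0$. The sum of these bounds over all nonempty $\mathcal S$ is $(1+K^{-\zeta})^m-1\to0$.

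Call a selection *good* if its sum rate with the powers $q_k$ is at least $(V-\varepsilon)\ell$ and
$$\Lambda_{\mathcal S}\le K^{(1-\varepsilon/2)|\mathcal S|}\quad\text{for all }\mathcal S.\tag{10}$$
We have shown that (10) holds w.h.p. under $Q$. Also under $Q$, the average interference in class $i$, divided by $\ell$, tends to $\sum_j\mu_jb_{ij}q_j$ in probability. By (8), the rate condition holds w.h.p. as well.

Now return to Rayleigh fading. Write $\Lambda$ for the likelihood ratio of an entire selection, and let $Z$ be the average of $\Lambda\cdot1\{\text{good}\}$ over all $N^m$ selections. Then $\mathbb EZ=Q(\text{good})\to1$.

Two selections that agree exactly on $\mathcal S$ share only the gains within $\mathcal S$. In the product of their terms, bound one factor $\Lambda_{\mathcal S}$ by (10) and drop the indicators. What remains is a product of likelihood ratios of distinct gains, and it has mean one. The fraction of pairs that agree on $\mathcal S$ is $N^{-|\mathcal S|}$, so
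$$\mathbb EZ^2\le\sum_{\mathcal S}N^{-|\mathcal S|}K^{(1-\varepsilon/2)|\mathcal S|}=\Big(1+\frac{K^{1-\varepsilon/2}}N\Big)^m\to1.$$
Thus $\Pr(Z>0)\ge(\mathbb EZ)^2/\mathbb EZ^2\to1$, and a good selection exists w.h.p. ∎

### B. Converse

Fix $\delta\in(0,1)$ and let $T_0=\lceil(\ln\ell)^3\rceil$. Consider a nonempty set $\mathcal S$ of users that is divided into at most $T_0$ classes. Let $n_{ij}$ be the number of cross gains from class $j$ to class $i$, and let $b_{ij}$ be their mean. We claim that, w.h.p., all such sets and divisions satisfy
$$\sum_{k\in\mathcal S}\alpha_k+\sum_{i,j:\,n_{ij}>0}n_{ij}\Phi(b_{ij})\le(1+\delta)\ell|\mathcal S|.\tag{11}$$

The left-hand side has at most $|\mathcal S|+T_0^2$ independent nonnegative terms. By (5), each term $X$ satisfies $\Pr(X\ge x)\le2e^{-x}$. For $t=(1+\delta/2)/(1+\delta)$, this gives $\mathbb Ee^{tX}\le C:=2/(1-t)$. There are at most $(KT_0)^n$ divided sets of size $n$. By Markov's inequality, (11) fails for one of them with probability at most
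$$C^{T_0^2}\sum_{n\ge1}\big(CT_0K^{-\delta/2}\big)^n.$$
This tends to zero because $T_0^2=o(\ell)$, and the claim follows.

Assume (11) and the event of Lemma 2. By Theorem 1, some allocation with $O(\ell)$ active users has a sum rate of at least $R_K^\star-146\delta\ell$. Switching off all users with SINR below $1/\ell$ costs $O(1)$. The remaining users satisfy
$$\frac1\ell\le\gamma_k\le\frac{3\ell}{\sigma^2},\qquad\frac{\sigma^2}{3\ell^2}\le p_k\le1.$$
Round $p_k$ and $\gamma_k$ down to integer powers of $1+\delta$, and let each resulting pair $(q_i,\hat\gamma_i)$ define a class. There are $O((\ln\ell)^2)\le T_0$ classes. Discard those with fewer than $1+1/\delta$ members. Every rate is $O(\ln\ell)$, so this costs $o(\ell)$.

For the retained classes, let $\mu_i\ell$ be the class size, $a_i\ell$ the mean direct gain, and $b_{ij}$ the mean cross gain. The lower bound on the class sizes gives $n_{ij}\ge\mu_i\mu_j\ell^2/(1+\delta)$. Applying (11) to all unions of classes shows that this profile is $(1+\delta)^2$-feasible. Hence $V\le(1+\delta)^2c$.

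Each user $k$ of class $i$ satisfies $(1+\delta)\alpha_kq_i\ge\hat\gamma_iI_k(\boldsymbol p)$. Averaging over the class gives
$$(1+\delta)a_iq_i\ge\frac{\hat\gamma_i}{1+\delta}\sum_j\mu_jb_{ij}q_j.$$
Therefore $\gamma_k\le(1+\delta)\hat\gamma_i\le(1+\delta)^3\bar\gamma_i$. By concavity of the logarithm, the retained rates sum to at most $(1+\delta)^3V\ell$. Consequently,
$$R_K^\star\le\big((1+\delta)^5c+146\delta+o(1)\big)\ell$$
w.h.p. Since $\delta$ was arbitrary, the converse follows. ∎

### C. Bounds on the Constant $c$

For the lower bound, take a small class of strong transmitters and a large class of weak ones:
$$\mu_1=0.225,\quad q_1=1,\quad a_1=0.539,\quad b_{11}=0.05,$$
$$q_2=0.09/\mu_2,\quad a_2=0.597,\quad b_{12}=b_{21}=0.18,\quad b_{22}=1.$$
We have $\Phi(0.05)<2.046$ and $\Phi(0.18)<0.895$. Thus $a_1+\mu_1\Phi(b_{11})<1$ and $a_2+2\mu_1\Phi(b_{12})<1$. Since $\Phi(1)=0$, the profile is $1$-feasible for every $\mu_2$. As $\mu_2\to\infty$, its value tends to
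$$0.225\ln\Big(1+\frac{0.539}{0.02745}\Big)+\frac{0.597\cdot0.09}{0.1305}>0.681+0.411>1.09.$$

The upper bound uses the following inequality.

**Lemma 3.** *Let $g(t)=t/(e^t-1)$ and $\theta=0.115$. If $U,U'$ are i.i.d., positive, and bounded, then*
$$\tfrac12\,\mathbb E|g(U)-g(U')|\le\theta\,\mathbb E[U+g(U)].$$

*Proof:* Let $u=-g'>0$ and $z=e^{2t/3}$. We have
$$\frac{1-u(t)}{u(t)}=\frac{e^t-1-t}{e^{-t}-1+t}\ge z.$$
Indeed, with $x=t/3$, the inequality is equivalent to $\sinh2x+\sinh x-3x\cosh x\ge0$. This is an odd function whose coefficient of $x^n/n!$ is $2^n+1-3n\ge0$ for odd $n$. It follows that $u\le1/(1+z)$.

Let $P(t)=\Pr(U>t)$. Since $g(0^+)=1$,
$$\tfrac12\mathbb E|g(U)-g(U')|=\int_0^\infty P(1-P)u\,dt,\qquad\mathbb E[U+g(U)]=1+\int_0^\infty P(1-u)\,dt.$$
We must therefore show that $P(1-P)u-\theta P(1-u)$ has integral at most $\theta$. This expression is nondecreasing in $u$, so it is at most
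$$\frac{P(1-P-\theta z)}{1+z}\le\frac{(1-\theta z)_+^2}{4(1+z)}.$$
The integral of the last function over $t\ge0$ is
$$\frac38\int_1^{1/\theta}\frac{(1-\theta z)^2}{z(1+z)}\,dz=\frac38\Big[\theta(1-\theta)-\ln\theta-(1+\theta)^2\ln\frac{1+\theta}{2\theta}\Big]<0.114<\theta.\qquad∎$$

Now take a $1$-feasible profile and define
$$t_i=\ln(1+\bar\gamma_i),\qquad y_i=\frac{\bar\gamma_i}{1+\bar\gamma_i},\qquad y_{ij}=\min\{y_i,y_j\},\qquad Y=\sum_i\mu_iy_i.$$
Apply (7) to $\mathcal J=\{i:y_i>v\}$ and integrate over $v\ge0$. After eliminating $a_i$ by means of (6), we obtain
$$\sum_{i,j}\mu_i\mu_jy_{ij}\big(x_{ij}b_{ij}+\Phi(b_{ij})\big)\le Y,\qquad x_{ij}=\frac{y_i\bar\gamma_iq_j}{y_{ij}q_i}.$$
The minimum of $xb+\Phi(b)$ over $b>0$ is $\ln(1+x)$. Hence
$$\sum_{i,j}\mu_i\mu_jy_{ij}\ln(1+x_{ij})\le Y.\tag{12}$$

If $t_i\ge t_j$, then $y_{ij}=y_j$ and $x_{ij}x_{ji}=\bar\gamma_i^2e^{t_j-t_i}$, so the powers cancel. Convexity of $\ln(1+x)$ in $\ln x$ gives the tangent bound $\ln(1+x)\ge t_i+y_i\ln(x/\bar\gamma_i)$, which is familiar from [14]. Using it twice, together with $t_i+g(t_i)=t_i/y_i$, we find
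$$\begin{aligned}y_{ij}\big(\ln(1+x_{ij})+\ln(1+x_{ji})\big)&\ge y_j\big(2t_i-y_i(t_i-t_j)\big)\\&=t_iy_j+t_jy_i-y_iy_j\,|g(t_i)-g(t_j)|.\end{aligned}$$
The last expression is symmetric in $i$ and $j$, so the bound holds for all pairs.

Let $U=t_i$, where the index $i$ is drawn with probability $\mu_iy_i/Y$. Then $\mathbb E[U+g(U)]=V/Y$. By (12) and Lemma 3,
$$Y\ge VY-\tfrac12Y^2\,\mathbb E|g(U)-g(U')|\ge(1-\theta)VY.$$
Thus $c\le1/0.885<1.13$. This completes the proof of Theorem 3. ∎

### D. A Greedy Scheme That Outperforms On-Off Power Control

The second moment argument does not say how to find a good selection quickly. Under a stronger condition than (7), the users can be chosen one at a time.

**Proposition 1.** *Under Rayleigh fading, a scheme with two nonzero power levels and $O(K\ln K)$ operations achieves a sum rate of at least $1.07\ln K$ w.h.p.*

*Proof:* Consider a profile with $\max_iq_i=1$, all $b_{ij}\le1$, and
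$$a_i+\sum_{j\le i}\mu_j\big(\Phi(b_{ij})+\Phi(b_{ji})\big)<1\quad\text{for all }i.\tag{13}$$
Use the positions and pools of Section IV-A, and fill the positions in the order of their classes. For a position of class $i$, accept the first user of its pool that meets two conditions. Its direct gain must be at least $a_i\ell$. For each class $j$, its mean gains from and to the previously accepted users of that class must be at most $b_{ij}$ and $b_{ji}$, respectively. Testing a user takes $O(\ell)$ operations and involves only gains that have not been inspected before.

For $b\le1$, the mean of $n$ i.i.d. $\mathrm{Exp}(1)$ variables satisfies
$$\Pr(\bar\xi\le b)\ge e^{-bn}\frac{(bn)^n}{n!}\ge\frac{e^{-n\Phi(b)}}{e\sqrt n}.$$
By (13), each user passes the test with probability at least $K^{-1+\zeta}$ for a constant $\zeta>0$ and large $K$. All positions are thus filled w.h.p. The average interference in class $i$ is then at most $\ell\sum_j\mu_jb_{ij}q_j$, and (8) gives a sum rate of at least $(V-o(1))\ell$.

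Choose $T-1$ equal classes with total size $0.35$ and power one, and set $b_{ij}=0.2$ for $i,j<T$. For the last class, set $\mu_Tq_T=0.2$, $b_{TT}=1$, and $b_{iT}=b_{Ti}=0.3$ for $i<T$. Let each $a_i$ approach its limit in (13), and let $T,\mu_T\to\infty$. The value tends to
$$\int_0^{0.35}\ln\Big(1+\frac{1-2\Phi(0.2)x}{0.13}\Big)dx+\frac{0.2\,(1-0.7\,\Phi(0.3))}{0.305}>0.648+0.424>1.07.$$
Hence some fixed profile satisfies (13) and has $V>1.07$. ∎

## V. A Matching Lower Bound on the Run Time

A global solver has to exclude every better allocation, including those supported on a small, unusually well isolated group of users. We show that this is as hard as detecting a hidden clique. In this section, algorithms receive the gains rounded to multiples of $K^{-3}$. This changes every sum rate by $o(1)$, and the rounded gains can be sampled in polynomial time with negligible error.

We use the *planted clique hypothesis* in the following form; see [10], [15], [16] for background and evidence. There is a $\chi>0$ such that no randomized algorithm with run time $n^{\chi\ln n}$ distinguishes, with vanishing error probability, the random graph $G(n,1/2)$ from the same graph with a clique added on $\lceil n^{1/3}\rceil$ random vertices.

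**Theorem 4.** *Under the planted clique hypothesis, there is a $\chi'>0$ with the following property. No algorithm that returns a $\frac13\ln K$-optimal solution for every instance of sum rate maximization terminates w.h.p. within $K^{\chi'\ln K}$ steps under Rayleigh fading.*

*Proof:* Let $\chi'=\chi/1601$ and suppose that such an algorithm exists. Given a graph on $n$ vertices, set $K=n^{40}$, draw the direct gains, and identify the vertices with the $n$ users of largest direct gain. On average, $n^2$ users have $\alpha_k\ge0.95\ell$. Thus all $n$ chosen users satisfy this bound w.h.p.

Let $\tau=-\ln(1-2^{-1/2})<1.23$. Under Rayleigh fading, the event $\max\{\beta_{jk},\beta_{kj}\}\le\tau$ has probability $1/2$. For each pair of vertices, draw the two cross gains conditioned on this event if the vertices are adjacent, and on its complement otherwise. Draw all other gains independently from $\mathrm{Exp}(1)$.

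If the graph is $G(n,1/2)$, the network has exactly the Rayleigh distribution. By Theorem 3, $R_K^\star\le1.13\ell$ w.h.p.

If a clique of size $h=\lceil n^{1/3}\rceil$ was planted, let only its users transmit, at full power. Their cross gains are i.i.d. with a decreasing density on $[0,\tau]$, so their mean is below $\tau/2<0.62$. By the law of large numbers, (8), and $h/\ell\to\infty$, we have w.h.p.
$$R_K^\star\ge h\ln\Big(1+\frac{0.95\ell}{\sigma^2+0.62h}\Big)\ge1.5\ell.$$

Run the algorithm for $K^{\chi'\ln K}=n^{1600\chi'\ln n}$ steps. Report a planted clique if it has not terminated or if its solution has a sum rate above $1.15\ell$. Since $1.13<1.15<1.5-\frac13$, this test errs with vanishing probability in both cases. For large $n$, its run time is below $n^{\chi\ln n}$, contrary to the hypothesis. ∎

## VI. Discussion

The Rayleigh fading test problem is asymptotically much easier than its NP-hardness suggests. For every sufficiently small fixed relative tolerance, solving it with a global guarantee typically costs $K^{\Theta(\ln K)}$. The upper bound is unconditional, while the lower bound rests on the planted clique hypothesis. The saving comes from the curvature of the MMP representation, which a bound based only on monotonicity does not use.

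Theorem 3 also provides a reference value for heuristics in the large-system limit. The best on-off allocation achieves between 88% and 92% of the global optimum. The greedy scheme of Proposition 1 achieves more than 94%.

These statements are asymptotic. The constants in Theorem 1 are large, so Algorithm 1 brings no speed-up at the network sizes simulated in [1], and there is no conflict with the run times measured there. Minimum rate constraints are not covered, since they can force every user to be active.

Three questions remain open. The constant $c$ is characterized exactly by Definition 2, but we have no closed form for it. For a fixed absolute tolerance, there is a gap between the exponents $\ln K$ and $\ln^3K$. Finally, Theorem 4 concerns solvers that are correct on every instance. It does not decide whether a polynomial-time heuristic can reach $(c-o(1))\ln K$ on typical channels.
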